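# A Short Proof of the Rate of Convergence for Multivariate Log-Spline Conditional Models

Claude

*Autonomous unpublished manuscript*

Let $\mathbf X$ and $\mathbf Y$ be random vectors whose joint density on a unit cube is bounded away from zero and infinity. Let $\varphi^*$ be the best approximation, in expected log-likelihood, to the conditional log-density of $\mathbf Y$ given $\mathbf X$ within a hierarchical model whose components involve at most $d$ variables. Suppose the components of $\varphi^*$ have Hölder smoothness $p\ge d/2$, and fit them by maximum likelihood from $n$ observations, using tensor products of a $J$-dimensional spline space of matching degree with $J^{2d}=o(n)$. We give a short proof that the estimate and each of its components have $L_2$ error $O_P(J^{-p}+\sqrt{J^d/n})$. This is the main theorem of Stone (1991), under slightly weaker conditions. The only probabilistic step is to bound the variance of one sample mean.

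*AMS subject classifications.* Primary 62G07; secondary 62G20.

*Key words and phrases.* ANOVA decomposition, conditional density, maximum likelihood, rate of convergence, tensor product splines.

## 1. Introduction

Consider a response $Y$ and two covariates $X_1$ and $X_2$, all with values in $[0,1]$. If the three-variable interaction is left out, the best approximation to the conditional log-density of $Y$ has the form

$$\varphi^*(y\mid x_1,x_2)=\varphi_3^*(y)+\varphi_{13}^*(x_1,y)+\varphi_{23}^*(x_2,y)-c^*(x_1,x_2),\tag{1}$$

where the last term is a normalization. Maximum likelihood over splines produces an estimate

$$\hat\varphi(y\mid x_1,x_2)=\hat\varphi_3(y)+\hat\varphi_{13}(x_1,y)+\hat\varphi_{23}(x_2,y)-\hat c(x_1,x_2).\tag{2}$$

Under boundedness and smoothness conditions, Stone (1991) obtained for such estimates, and for their components, the rate of convergence of a $d$-dimensional problem. Here $d$ is the largest number of variables in a component, so $d=2$ in (1).

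Three features complicate the analysis. The log-likelihood loses its curvature at functions of large supremum norm. The components in (1) are identified by orthogonality in the population, while those in (2) are identified by orthogonality in the sample. Finally, the normalization can depend on all the covariates, however small $d$ is.

Our purpose is to prove Stone's theorem by dealing with these features directly. The first is handled by a Taylor bound that is valid on the whole spline space. It yields a single quadratic inequality, from which both the existence of the estimate and its rate follow. The other two are handled together by operators that annihilate every function of the covariates and turn the errors in the components into a triangular system. Apart from elementary facts, the only result quoted in the proof is the classical bound for approximating a smooth function by splines.

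## 2. Statement of Results

Let $\mathbf Z=(\mathbf X,\mathbf Y)$ have density $f_{\mathbf X,\mathbf Y}$ on $\mathcal X\times\mathcal Y=[0,1]^M\times[0,1]^N$, and let $\mathbf Z_i=(\mathbf X_i,\mathbf Y_i)$, $1\le i\le n$, be independent copies of $\mathbf Z$. For functions of $\mathbf z=(\mathbf x,\mathbf y)$, write

$$Eh=E[h(\mathbf Z)],\qquad E_nh=n^{-1}\sum_i h(\mathbf Z_i),\qquad \langle g,h\rangle=E(gh),\qquad \langle g,h\rangle_n=E_n(gh).$$

Let $\|\cdot\|$ and $\|\cdot\|_n$ be the associated norm and seminorm.

CONDITION 1. There is an $a>0$ such that $a\le f_{\mathbf X,\mathbf Y}\le 1/a$ on $\mathcal X\times\mathcal Y$.

Fix a collection $\mathcal S_0$ of subsets of $\{1,\dots,M+N\}$ that is closed under taking subsets. Let $\mathcal S$, assumed nonempty, consist of those members that contain an index greater than $M$, and put $d=\max_{s\in\mathcal S}\#(s)$. Sums over $s$ range over $\mathcal S$ unless otherwise indicated.

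Let $\mathcal H_s$ be the space of measurable functions of the variables $z_k$, $k\in s$. Let $\mathcal H_s^0$ consist of its square integrable members that are orthogonal, relative to $\langle\cdot,\cdot\rangle$, to the square integrable members of $\mathcal H_r$ for every $r\subsetneq s$. Put

$$c(\mathbf x;h)=\log\int_{\mathcal Y}e^{h(\mathbf x,\mathbf y)}d\mathbf y,\qquad \Lambda(h)=E[h-c(\cdot\,;h)],\qquad \ell(h)=E_n[h-c(\cdot\,;h)].$$

The model $\mathcal H_0$ consists of the functions $h\in\sum_{s\in\mathcal S_0}\mathcal H_s$ for which $c(\cdot\,;h)$ is finite.

Let $p=m+\beta$, where $m\ge0$ is an integer and $0<\beta\le1$. Call a function *$p$-smooth* if it is $m$ times continuously differentiable and its partial derivatives of order $m$ are Hölder continuous with exponent $\beta$.

CONDITION 2. The maximum of $\Lambda$ over $\mathcal H_0$ is attained at $h^*=\sum_s\varphi_s^*$, where each $\varphi_s^*\in\mathcal H_s^0$ is $p$-smooth and $p\ge d/2$.

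The target of estimation is $\varphi^*=h^*-c(\cdot\,;h^*)$. The function $f^*=\exp\varphi^*$ need not be the true conditional density.

Divide $[0,1]$ into $K=K_n$ intervals of equal length. Consider the splines on this partition that have degree at most $m$ and $q$ continuous derivatives, where $-1\le q<m$ and $q=-1$ imposes no continuity. They form a space whose dimension $J$ satisfies $K\le J\le(m+1)K$. Let $\mathcal G_s$ be the span of the products $\prod_{k\in s}g_k(z_k)$ of such splines, with $\mathcal G_\emptyset$ the constants. Put

$$\mathcal L_s=\sum_{r\subsetneq s}\mathcal G_r,\qquad \mathcal G_s^0=\{g\in\mathcal G_s:\langle g,w\rangle_n=0\text{ for all }w\in\mathcal L_s\},\qquad \mathcal G=\sum_s\mathcal G_s^0.$$

CONDITION 3. $J^{2d}=o(n)$.

When $\hat g$ maximizes $\ell$ over $\mathcal G$, the estimate of $\varphi^*$ is $\hat\varphi=\hat g-c(\cdot\,;\hat g)$. Its components are defined by $\hat g=\sum_s\hat\varphi_s$ with $\hat\varphi_s\in\mathcal G_s^0$.

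THEOREM 1. *Under Conditions 1–3, the estimate $\hat\varphi$ exists and is unique with probability tending to one, and*

$$\|\hat\varphi-\varphi^*\|=O_P\big(J^{-p}+\sqrt{J^d/n}\big).$$

THEOREM 2. *Under Conditions 1–3, the components $\hat\varphi_s$ are unique with probability tending to one, and*

$$\|\hat\varphi_s-\varphi_s^*\|=O_P\big(J^{-p}+\sqrt{J^d/n}\big),\qquad s\in\mathcal S.$$

If $p>d/2$, the choice of $J$ that balances the two terms satisfies Condition 3.

COROLLARY 1. *Under Conditions 1 and 2, if $p>d/2$ and $J\asymp n^{1/(2p+d)}$, then $\|\hat\varphi-\varphi^*\|$ and $\|\hat\varphi_s-\varphi_s^*\|$, $s\in\mathcal S$, are $O_P(n^{-p/(2p+d)})$.*

These results contain Theorem 2 and Corollary 1 of Stone (1991), where it is assumed that $p>d/2$ and that $J^{2d}=o(n^{1-\delta})$ for some $\delta>0$. As there, $J$ is not required to tend to infinity. Stone's smoothness condition is a hypothesis about the maximizer of $\Lambda$, and it implies Condition 2. His separate existence theorem for that maximizer is neither used nor reproved here. We also do not need his identifiability of $\mathcal G_{\{1,\dots,M\}}+\mathcal G$ from the sample. That property fails when $J^M>n$, as eventually happens in Corollary 1 if $M>2p+d$.

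Stone's proof uses exponential inequalities, covering numbers, an analysis of the likelihood equations and results from three companion reports; see also Stone (1994). The simplest earlier approach known to us is that of Huang (2001), with components treated as in Huang (1998). Huang and Su (2021) give a recent account and an extension to penalized estimates. That approach splits the error at the maximizer of $\Lambda$ over the spline space. One concavity argument shows that this intermediate function exists, is bounded and is close to the target. A second, localized about it, treats the estimate. The components then require stability of the ANOVA decomposition and a comparison of empirical with theoretical projections. In the proof below there is no intermediate maximizer and no localization, and one deterministic lemma replaces the last two steps.

Several ingredients are borrowed. The combination of a score bound with the ratio of the $L_\infty$ and $L_2$ norms appears in Barron and Sheu (1991) and Huang (2001). Comparison with a fixed approximant is customary for sieve estimates; see Shen and Wong (1994). Lemma 1 is a version of the global Taylor bound of Bach (2010, Proposition 1). The second moment bound for Gram matrices in Lemma 2 is familiar from Newey (1997). Lemma 3 uses the averaging operators behind the decomposition of Hoeffding (1948), and its induction from the maximal sets follows Stone (1994, Lemma 3.1). For the stability of the population decomposition, see also Ferrere, Bousquet, Gamboa and Loubes (2026). Our contribution is the way these tools are combined, in particular the inequality (11) and a form of Lemma 3 that needs only approximate orthogonality and ignores functions of $\mathbf x$.

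## 3. Proof of Theorem 1

Conditions 1 and 2 are in force from now on. The letter $C$ denotes a positive constant that may change between occurrences but does not depend on $n$, $J$ or the sample. Let $\|\cdot\|_\infty$ be the supremum norm and $\|\cdot\|_0$ the $L_2$ norm for Lebesgue measure on $\mathcal X\times\mathcal Y$. Then $a\|h\|_0^2\le\|h\|^2\le\|h\|_0^2/a$. Put

$$\bar h=h-\int_{\mathcal Y}h\,d\mathbf y,\qquad \tilde h=h-\int_{\mathcal Y}hf^*d\mathbf y.$$

We work in the nonrandom spaces $\mathcal V=\sum_s\mathcal G_s$ and $\mathcal V_0=\{v\in\mathcal V:\bar v=v\}$. Integrating out $z_k$ maps $\mathcal G_s$ into $\mathcal G_{s\setminus\{k\}}\subset\mathcal G_s$, so $\bar v\in\mathcal V_0$ for all $v\in\mathcal V$.

Two facts about splines are needed. First, a fixed $p$-smooth member of $\mathcal H_s$ is within $CK^{-p}$ of $\mathcal G_s$ in the supremum norm [Schumaker (1981), Theorem 12.8 and (13.69)]. Thus there are nonrandom $g_s^\circ\in\mathcal G_s$ such that

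$$\|g_s^\circ-\varphi_s^*\|_\infty\le CJ^{-p},\qquad s\in\mathcal S.\tag{3}$$

Second, $\mathcal V$ has a Lebesgue orthonormal basis, written as a column vector $\Psi$, whose Euclidean norm satisfies

$$|\Psi(\mathbf z)|\le CJ^{d/2}\ \text{ for all }\mathbf z;\qquad\text{hence}\quad\|v\|_\infty\le CJ^{d/2}\|v\|_0,\quad v\in\mathcal V.\tag{4}$$

Indeed, equivalence of norms on polynomials of degree at most $m$, rescaled to each interval, gives $\sup g^2\le CJ\int_0^1g^2$ for univariate splines $g$. Let $\psi_1=1,\psi_2,\dots,\psi_J$ be an orthonormal basis of these splines. Taking $g=\sum_j\psi_j(t)\psi_j$ shows that $\sum_j\psi_j^2(t)\le CJ$. The products $\prod_{k\in s}\psi_{j_k}(z_k)$ therefore form an orthonormal basis of $\mathcal G_s$ whose squares sum to at most $CJ^d$. Since $\psi_1=1$, all these bases lie in one orthonormal system, and their union serves as $\Psi$.

For a bounded function $u$, define

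$$R(\mathbf x;u)=c(\mathbf x;h^*+u)-c(\mathbf x;h^*)-\int_{\mathcal Y}uf^*d\mathbf y,$$

so that

$$h^*+u-c(\cdot\,;h^*+u)=\varphi^*+\tilde u-R(\cdot\,;u).\tag{5}$$

LEMMA 1. *There is a constant $C$ such that, for all bounded $u$ and all $\mathbf x$,*

$$\frac{\int_{\mathcal Y}\bar u^2d\mathbf y}{C(1+\|u\|_\infty)}\le R(\mathbf x;u)\le\|u\|_\infty^2.$$

PROOF. For $0\le t\le1$, put $f_t=\exp[h^*+tu-c(\cdot\,;h^*+tu)]$. Since $|c(\mathbf x;h)|\le\|h\|_\infty$,

$$|\log f_t|\le2\|h^*\|_\infty+2t\|u\|_\infty.\tag{6}$$

The first two derivatives of $t\mapsto c(\mathbf x;h^*+tu)$ are the mean and the variance $\sigma_t^2$ of $u(\mathbf x,\cdot)$ under the density $f_t(\mathbf x,\cdot)$. By Taylor's formula, $R(\mathbf x;u)=\int_0^1(1-t)\sigma_t^2\,dt$, which gives the upper bound. If $t\le1/(2+2\|u\|_\infty)$, then $1-t\ge1/2$ and, by (6), $f_t\ge1/C$. For such $t$,

$$\sigma_t^2=\min_{\alpha\in\mathbb R}\int_{\mathcal Y}(u-\alpha)^2f_t\,d\mathbf y\ge C^{-1}\int_{\mathcal Y}\bar u^2d\mathbf y.$$

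Integrating over these $t$ gives the lower bound. □

For $v\in\mathcal V$, (5) and Lemma 1 show that $\Lambda(h^*+tv)-\Lambda(h^*)=tE\tilde v+O(t^2)$. By Condition 2 the left side is nonpositive for all real $t$, so

$$E\tilde v=0,\qquad v\in\mathcal V.\tag{7}$$

LEMMA 2. *There is a random variable $\nu\ge0$ with $E\nu^2\le CJ^d/n$ such that, for all $v\in\mathcal V$ and $s\in\mathcal S$,*

$$|E_n\tilde v|\le\nu\|v\|_0\qquad\text{and}\qquad|(E_n-E)(\varphi_s^*v)|\le\nu\|v\|_0.\tag{8}$$

*If $J^{d/2}\nu\le a/2$, then also, for all $v\in\mathcal V$,*

$$\frac a2\|v\|_0^2\le\|v\|_n^2\le\frac2a\|v\|_0^2\qquad\text{and}\qquad E_n\int_{\mathcal Y}v^2d\mathbf y\ge\frac a2\|v\|_0^2.\tag{9}$$

PROOF. Let $T$ be the vector-valued function that lists all the entries of

$$\tilde\Psi,\qquad\varphi_s^*\Psi\ \ (s\in\mathcal S),\qquad J^{-d/2}\Psi\Psi^{\mathsf T},\qquad J^{-d/2}\int_{\mathcal Y}\Psi\Psi^{\mathsf T}d\mathbf y,$$

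and put $\nu=|E_nT-ET|$. By (4), $|T|^2\le CJ^d$. Hence $E\nu^2\le E|T|^2/n\le CJ^d/n$.

Write $v=\theta^{\mathsf T}\Psi$, so that $|\theta|=\|v\|_0$. The Schwarz inequality and (7) give (8). The Schwarz inequality also bounds both $|(E_n-E)v^2|$ and $|(E_n-E)\int v^2d\mathbf y|$ by $J^{d/2}\nu\|v\|_0^2$. By Condition 1, both $Ev^2$ and $E\int v^2d\mathbf y$ lie between $a\|v\|_0^2$ and $\|v\|_0^2/a$. This gives (9). □

Put

$$\rho=J^{-p}+\nu,\qquad\Omega_n=\{J^{d/2}\nu\le\varepsilon\},$$

where the constant $\varepsilon\in(0,a/2]$ is chosen below. By Markov's inequality, $\rho=O_P(J^{-p}+\sqrt{J^d/n})$ and $P(\Omega_n^c)\le CJ^{2d}/(\varepsilon^2n)$, which tends to zero under Condition 3. It therefore suffices to fix a sample in $\Omega_n$, prove existence and uniqueness, and bound the errors by $C\rho$. The rest of the paper is deterministic.

We first reparametrize. Subtracting a least squares fit shows that $\mathcal G_s=\mathcal G_s^0+\mathcal L_s$. Each subset of a set in $\mathcal S$ either belongs to $\mathcal S$ or lies in $\{1,\dots,M\}$. By induction on $\#(s)$, every member of $\mathcal V$ thus differs from a member of $\mathcal G\subset\mathcal V$ by a function of $\mathbf x$. Put $g^\circ=\sum_sg_s^\circ$. Every $g\in\mathcal V$ also differs by a function of $\mathbf x$ from $g^\circ+\overline{g-g^\circ}$. Adding a function of $\mathbf x$ to $g$ does not change $g-c(\cdot\,;g)$, so we may maximize $\ell$ over $g^\circ+\mathcal V_0$ instead of $\mathcal G$.

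Put $b=g^\circ-h^*$, so that $\|b\|_\infty\le CJ^{-p}$ by (3). Let $v\in\mathcal V_0$ and $\tau=\|v\|_0$. By (5),

$$F(v):=\ell(g^\circ+v)-\ell(g^\circ)=E_n\tilde v+E_nR(\cdot\,;b)-E_nR(\cdot\,;b+v).$$

We have $\int(\bar b+v)^2d\mathbf y\ge\frac12\int v^2d\mathbf y-\|b\|_\infty^2$ and, by (4), $1+\|b+v\|_\infty\le C(1+J^{d/2}\tau)$. Lemma 1, (8) and (9) now give

$$F(v)\le\nu\tau+CJ^{-2p}-\frac{\tau^2}{C(1+J^{d/2}\tau)},\qquad v\in\mathcal V_0.\tag{10}$$

Since $J^{d/2}\nu\le\varepsilon$ and $J^{d/2-2p}\le J^{-p}$, the inequality $F(v)\ge0$ implies that

$$\tau^2\le C_1(1+J^{d/2}\tau)(\nu\tau+J^{-2p})\le C_1(\varepsilon\tau^2+\rho\tau+\rho^2),\tag{11}$$

where the constant $C_1$ does not depend on $\varepsilon$. Choose $\varepsilon=\min\{a/2,1/(2C_1)\}$. Then (11) forces $\tau\le C\rho$.

The set $\{v\in\mathcal V_0:F(v)\ge0\}$ is thus compact, and it contains $0$. Hence the continuous function $F$ attains its maximum over $\mathcal V_0$ at some $\hat v$, and

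$$\|\hat v\|_0\le C\rho.\tag{12}$$

The second derivative of $F$ in a direction $w\in\mathcal V_0$ is minus the average of the variances of the functions $w(\mathbf X_i,\cdot)$ under positive densities. If it vanishes, then each $w(\mathbf X_i,\cdot)$ is almost everywhere constant. The constant is zero because $\bar w=w$, so $w=0$ by (9). Therefore $F$ is strictly concave, and $\hat v$ and $\hat\varphi$ are unique.

Finally, take $u=b+\hat v$. By (12) and (4), $\|u\|_0\le C\rho$ and $\|u\|_\infty\le CJ^{d/2}\rho\le C$. By (6), the corresponding densities $f_t$ are bounded by $C$. Since

$$\hat\varphi-\varphi^*=u-[c(\cdot\,;h^*+u)-c(\cdot\,;h^*)]=u-\int_0^1\!\!\int_{\mathcal Y}uf_t\,d\mathbf y\,dt,$$

we obtain $\|\hat\varphi-\varphi^*\|\le C\|u\|_0\le C\rho$. Theorem 1 is proved.

## 4. Proof of Theorem 2

We continue with a fixed sample in $\Omega_n$.

LEMMA 3. *Let $\eta\ge0$. For each $s\in\mathcal S$, let $v_s\in\mathcal G_s$ satisfy*

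$$|\langle v_s,w\rangle_n|\le\eta\|w\|_0,\qquad w\in\mathcal L_s.$$

*Put $v=\sum_sv_s$. Then $\|v_s\|_0\le C(\eta+\|\bar v\|_0)$ for all $s\in\mathcal S$.*

PROOF. Let $A_k$ denote integration over $z_k\in[0,1]$. These operators are commuting orthogonal projections for Lebesgue measure, so $D_s=\prod_{k\in s}(I-A_k)$ is also an orthogonal projection. Expanding the product shows that $v_s-D_sv_s\in\mathcal L_s$. Since $\|v_s-D_sv_s\|_0\le\|v_s\|_0$,

$$\|v_s\|_n^2=\langle v_s,D_sv_s\rangle_n+\langle v_s,v_s-D_sv_s\rangle_n\le\|v_s\|_n\|D_sv_s\|_n+\eta\|v_s\|_0.$$

Hence, by (9), $\|v_s\|_0\le C(\eta+\|D_sv_s\|_0)$.

Now $D_s$ annihilates any function that is free of some variable $z_k$ with $k\in s$. In particular, it annihilates $v_r$ unless $r\supset s$. It also annihilates every function of $\mathbf x$, because $s$ contains an index greater than $M$. Thus $D_sv_s=D_s\bar v-\sum_{r\in\mathcal S,\,r\supsetneq s}D_sv_r$, and so

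$$\|v_s\|_0\le C\Big(\eta+\|\bar v\|_0+\sum_{r\in\mathcal S,\ r\supsetneq s}\|v_r\|_0\Big).$$

The sum is empty when $s$ is maximal, and the lemma follows by downward induction on $\#(s)$. □

If two families of components give the same $\hat\varphi$, then their sums differ by a function of $\mathbf x$. Lemma 3, applied to their differences with $\eta=0$, shows that the families coincide.

To obtain the rate, take $v_s=\hat\varphi_s-g_s^\circ$. Then $\bar v=\overline{\hat g-g^\circ}=\hat v$. For $w\in\mathcal L_s$, the definitions of $\mathcal G_s^0$ and $\mathcal H_s^0$ give $\langle\hat\varphi_s,w\rangle_n=0$ and $\langle\varphi_s^*,w\rangle=0$. Consequently, by (3), (8) and (9),

$$|\langle v_s,w\rangle_n|=\big|\langle\varphi_s^*-g_s^\circ,w\rangle_n-(E_n-E)(\varphi_s^*w)\big|\le C\rho\|w\|_0.$$

Lemma 3 and (12) give $\|v_s\|_0\le C\rho$. By (3) and Condition 1, $\|\hat\varphi_s-\varphi_s^*\|\le C\rho$ for all $s\in\mathcal S$. Theorem 2 is proved.

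## References

BACH, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Statist.* **4** 384–414.

BARRON, A. R. and SHEU, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19** 1347–1369.

FERRERE, B., BOUSQUET, N., GAMBOA, F. and LOUBES, J.-M. (2026). A structural characterization of generalized functional ANOVA. arXiv:2605.18422.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

HUANG, J. Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. *Ann. Statist.* **26** 242–272.

HUANG, J. Z. (2001). Concave extended linear modeling: a theoretical synthesis. *Statist. Sinica* **11** 173–197.

HUANG, J. Z. and SU, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. *Ann. Statist.* **49** 3383–3407.

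NEWEY, W. K. (1997). Convergence rates and asymptotic normality for series estimators. *J. Econometrics* **79** 147–168.

SCHUMAKER, L. L. (1981). *Spline Functions: Basic Theory.* Wiley, New York.

SHEN, X. and WONG, W. H. (1994). Convergence rate of sieve estimates. *Ann. Statist.* **22** 580–615.

STONE, C. J. (1991). Multivariate log-spline conditional models. Technical Report No. 320, Dept. Statist., Univ. California, Berkeley.

STONE, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* **22** 118–171.
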